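# TRACKING A ROOT THAT MOVES BY A CONTINUOUS MAP OF A COMPACT SET: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $g$ be a known continuous map of a compact set $K\subset R^k$ into itself, and let $\theta_{n+1}=g(\theta_n)+v_n$ move in $K$. Let $M$ be an unknown continuous function whose only root is $0$. At time $n$ we choose $X_n$ and observe $M(X_n-\theta_n)$ with a martingale-difference error of bounded variance. We determine, in two senses, the maps $g$ for which $\theta_n$ can be tracked.

First, one procedure can give $X_n-\theta_n\to0$ almost surely for all summable drifts $v_n$ if and only if every motion with summable drift is asymptotically almost periodic. Sufficiency holds for every $M$ whose root has non-zero index. Necessity holds already for known $M$ and Gaussian errors.

Second, let $M$ lie in a given σ-compact family, and let the observations also carry a remainder that is negligible on average. Suppose that drift and remainder vanish at a known rate. Uniform tracking in mean square is possible at every such rate if and only if $g$ satisfies an averaged form of distality. Every distal map satisfies it, and so do some mixing maps.

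No monotonicity, descent or differentiability condition is placed on $M$.

## 1. INTRODUCTION

In the dynamic form of the Robbins-Monro [14] problem, the root of the regression function moves while it is being estimated. Dupač [6] treated linear laws of motion, Uosaki [18] non-linear laws on the line, and Sorour [16] non-linear laws in $R^k$; see also Chen and Uosaki [5]. The model is

$$\theta_{n+1}=g_n(\theta_n)+v_n,\qquad Y_n=M(X_n-\theta_n)+\text{error},\tag{1.1}$$

where $g_n$ is known and $M$ and $v_n$ are unknown.

Sorour [17] adapted the Newton-Raphson procedure of Ruppert [15] to (1.1), and so removed the requirement that $M$ point away from its root. He proved $X_n-\theta_n\to0$ for every summable drift. His hypotheses are that $M$ is smooth, that $|M|^2$ has no false stationary point, and that

$$|M(g_n(x)-g_n(y))|^2\le\gamma_n|M(x-y)|^2,\qquad \sum(\gamma_n-1)^+<\infty.\tag{1.2}$$

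For a fixed law $g_n=g$, condition (1.2) forbids any expansion. It excludes even a rotation of the plane whose angle depends on the radius. Recent finite-time results, such as [1] and [9], bound the error in terms of the movement of the root. None of these works gives a necessary and sufficient condition on $g$.

We give such conditions for a fixed continuous map of a compact set, in any dimension. The answer depends on what is known about the drift.

* Suppose that, as in [17], the drift is only known to be summable. Then tracking is possible exactly when all such motions are asymptotically almost periodic (Theorem 4.2). In that case one observation per step suffices, for every continuous $M$ with a unique root of non-zero index. Otherwise almost sure tracking in Gaussian noise fails even with $M$ known and $o(\log n)$ observations per step.
* Suppose that a rate for the drift is known, however slow. Then uniform mean square tracking, robust against remainders that are small on average, is possible exactly under condition (S) of 2.6 (Theorem 4.6). Here $M$ ranges over a given σ-compact family. The condition is invariant under topological conjugacy and holds for all distal maps.

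Theorem 4.3 adds almost sure tracking for a class of maps with polynomial divergence of orbits, when the drift decays faster than a power of $\log n$. This class contains the horocycle map, which is mixing.

The closest earlier work concerns a known observation mechanism. Furstenberg, Peres and Weiss [7] recover signals of low complexity from an infinite noisy record. The idea of recovering a signal on average, and then using distality to recover single values, goes back to that paper; see also the mean distality of Ornstein and Weiss [13]. McGoff and Nobel [12] show that least squares separates zero-entropy signals from noise, and our Lemma 4.4 is a result of that type. Lalley [10] shows that homoclinic pairs prevent the recovery of single states. Kawan and Yüksel [8] obtain entropy thresholds when a coder sees the state exactly. In our problem there is no coder, $M$ is unknown, and the drift leaves only a finite part of the past usable.

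Our first procedure uses the defensive forecasting of Vovk, Takemura and Shafer [19], with a quadratic factor like that of Catoni [4]. The changes of measure in Theorem 4.2 are of the kind used by Brown and Low [3] and Lorden [11].

## 2. NOTATIONS AND ASSUMPTIONS

**2.1 :** Let $\mathcal X$ be the closed unit ball of $R^k$, and $\Pi$ the nearest-point projection onto it. Let $K$ be a non-empty compact subset of the interior of $\mathcal X$, and let $g:K\to K$ be continuous and known. Its topological entropy is $h(g)$; see [20].

A *motion* is a sequence $\theta_n\in K$. Its *drift* is $v_n=\theta_{n+1}-g(\theta_n)$. A *$\tau$-chain* is a finite sequence in $K$ whose drift terms have norm at most $\tau$.

**2.2 :** The function $M:2\mathcal X\to R^k$ is continuous and vanishes exactly at $0$. Put $M_n(x)=M(x-\theta_n)$. The *index* of the root is the Brouwer degree of $M$ on a ball about $0$. It equals $\pm1$ if $M$ has a non-singular derivative at $0$.

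**2.3 :** A *procedure* chooses $X_n\in\mathcal X$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and of random numbers $U_1,\dots,U_n$. It then observes

$$Y_n=M_n(X_n)+\xi_n+r_n.\tag{2.1}$$

Thus $X_n$ is both the design point and the estimate. The variables $U_n,\xi_n,r_n,\theta_{n+1}$ are measurable with respect to the $n$th member of a filtration $(\mathcal F_n)_{n\ge0}$, and $U_n$ is independent of $\mathcal F_{n-1}$. Writing $E_n=E(\cdot\mid\mathcal F_{n-1},U_n)$, we assume

$$E_n\xi_n=0,\qquad E_n|\xi_n|^2\le\sigma^2$$

for an unknown constant $\sigma$. By *Gaussian errors* we mean that the $\xi_n$ are independent centred normal vectors whose covariance is a fixed positive multiple of the identity.

The *remainder* $r_n$ is zero except in Lemma 4.4 and Theorem 4.6.

**2.4 :** Fix sets $\mathcal M_1\subset\mathcal M_2\subset\cdots$ of functions as in 2.2, each compact in the uniform norm, with the identity in $\mathcal M_1$. For example, $\mathcal M_j$ may be defined by

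$$|M(z)-M(z')|\le j|z-z'|^{1/j},\qquad |M(z)|\ge j^{-1}(|z|/2)^j.$$

The union then contains every Hölder function in 2.2 whose root has finite order.

Given $\delta=(\delta_n)$ with $\delta_n\downarrow0$, let $\mathcal A(\delta,j)$ be the class of models with $M\in\mathcal M_j$, $\sigma\le j$, and

$$|v_n|\le j\delta_n\ \text{ a.s.},\qquad \frac1N\sum_{n=s+1}^{s+N}E|r_n|\le j\delta_N\quad\text{for all }s,N.\tag{2.2}$$

The remainder can represent a vanishing bias, gross errors at sparse times, or small changes in the shape of the regression function.

**2.5 :** A point $z$ is *minimal* if its orbit returns to each neighbourhood of $z$ with bounded gaps. By Birkhoff's theorem, every non-empty closed set that $g$ maps into itself contains such a point.

A *loop at $z$* is a sequence $x_0,\dots,x_T$ in $K$ with $x_0=x_T=z$. Its *cost* is $\sum_{i<T}|x_{i+1}-g(x_i)|$. Our first condition is:

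> **(L)** For every minimal $z$ and $\rho>0$ there is $\varepsilon>0$ such that every loop at $z$ of cost less than $\varepsilon$ satisfies $|x_i-g^i(z)|\le\rho$ for all $i\le T$.

A sequence $\theta$ is *asymptotically almost periodic* if for each $\rho>0$ there is $n_0$ such that the positive integers $\tau$ with $\sup_{n\ge n_0}|\theta_{n+\tau}-\theta_n|\le\rho$ occur with bounded gaps. Equivalently, by Fréchet's theorem, $\theta$ is a Bohr almost periodic sequence plus a null sequence. Hence two such sequences have common values of $\tau$ with bounded gaps.

**2.6 :** A *past* is a sequence $a=(a_i)_{i\le0}$ in $K$ with $a_{i+1}=g(a_i)$. The set $\mathcal P$ of pasts is non-empty and compact in the product topology. For a finite interval $I$ of integers put

$$d_I(a,b)=\frac1{|I|}\sum_{i\in I}|a_i-b_i|.$$

Our second condition, in which $I$ ranges over intervals of negative integers, is:

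> **(S)** If $(a,b)$ is a random pair of pasts and $\sup_{|I|=N}E\,d_I(a,b)\to0$ as $N\to\infty$, then $a_0=b_0$ a.s.

By compactness, (S) does not depend on the metric used for the topology of $K$. It holds whenever $g$ is *distal*, that is, a homeomorphism with $\inf_{n\in Z}|g^n(x)-g^n(y)|>0$ for $x\ne y$.

## 3. THE PROCEDURES

All ties are broken by a fixed measurable rule.

**3.1 : Procedure A.** A *guess* is a sequence $c=(c_n)$ in $K$, defined on a fixed set of times, with $c_n$ computed from the data before time $n$. The procedure is given a countable family of guesses, with positive weights $\pi(c)$ of sum $1$.

Let $\mathcal Q$ be a countable dense set of continuous maps $2\mathcal X\to\mathcal X$. To each triple $i=(c,Q,\kappa)$, with $Q\in\mathcal Q$ and $\kappa\in\{1/4,1/5,\dots\}$, attach

$$f_{i,n}(x)=Q(x-c_n),\qquad \Psi_{i,n}(d)=\tfrac\kappa2\big((|d|-\kappa)^+\big)^2.$$

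Both are set to zero at times when $c$ is undefined. Add one more index $i=0$, with $f_{0,n}=0$ and $\Psi_{0,n}(d)=|d|^2/8$.

Index $i$ has a capital $W_{i,n}$. Initially $W_{0,0}=1/2$ and $W_{i,0}=\pi(c)\pi'(Q,\kappa)$, where the $\pi'$ are positive with sum $1/2$. Put $W_n=\sum_iW_{i,n}$ and $\Lambda_n=\max_{0\le t<n}W_t\ge1$.

At time $n$ form the forecast

$$F_n(x)=\arg\min_{y\in R^k}\sum_iW_{i,n-1}\Psi_{i,n}\big(f_{i,n}(x)-y\big).\tag{3.1}$$

The sum is strictly convex in $y$ and does not increase when $y$ is replaced by $\Pi y$. So $F_n$ is a well-defined continuous map $\mathcal X\to\mathcal X$.

If $F_n$ has a root, let $X_n$ be one. Otherwise make a *probe*: draw $Q$ from a fixed distribution that charges every element of $\mathcal Q$, and let $X_n$ maximize $|F_n-Q|$ on $\mathcal X$. Then put

$$y_n=F_n(X_n),\qquad s_i=\Lambda_n^{-1}\nabla\Psi_{i,n}\big(f_{i,n}(X_n)-y_n\big),\qquad u_i=\langle s_i,Y_n-y_n\rangle,$$

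$$W_{i,n}=W_{i,n-1}\big(1+u_i+u_i^2-\Lambda_n|s_i|^2\big).\tag{3.2}$$

Since $\Lambda_n|s_i|^2\le1/4$ and $1+u+u^2\ge3/4$, the capitals stay positive. The first-order condition in (3.1) gives

$$\sum_iW_{i,n-1}s_i=0.\tag{3.3}$$

**3.2 : Procedure B.** Level $j$ of this procedure uses the following objects, which are chosen in the proof of Theorem 4.6:

* a starting time $n_j$;
* finite sets $\mathcal G_N\subset\mathcal M_j\times K^N$;
* a finite set $\mathcal P_j$ of pasts;
* finitely many intervals $I$ of negative integers, with weights $w_I\ge0$.

Level $j$ is used for $n_j\le n<n_{j+1}$, and then $p_n=1/j$. For $n<n_1$ put $p_n=1$. With probability $p_n$ make a *probe*, which here means drawing $X_n$ uniformly from $\mathcal X$. Let $\chi_n$ be the indicator of a probe.

If no probe is made, $X_n$ is found in two steps. For a block $J$ of $N$ earlier times, let $Z^J$ be the second component of a minimizer over $(M',c)\in\mathcal G_N$ of

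$$\sum_{t\in J}p_t^{-1}\chi_t\,|Y_t-M'(X_t-c_t)|^2.\tag{3.4}$$

Then put $X_n=\hat a_0$, where $\hat a$ minimizes over $\mathcal P_j$ the sum

$$S_n(a)=\sum_I\frac{w_I}{|I|}\sum_{i\in I}\big|Z^{n+I}_{n+i}-a_i\big|.\tag{3.5}$$

## 4. THE MAIN RESULTS

### Almost sure tracking

**Lemma 4.1 :** *Let $r_n=0$ and let the root of $M$ have non-zero index. For Procedure A the following hold with probability one.*

*(a) If for every $\eta>0$ some guess $c$, defined for all $n$, has $\limsup|c_n-\theta_n|\le\eta$, then $X_n-\theta_n\to0$.*

*(b) For every $\rho>0$ there are $\eta>0$ and a finite random $C$ with the following property. If the domain of a guess $c$ is an interval $J\subset[1,n]$, $n\ge2$, and $|c_t-\theta_t|\le\eta$ on $J$, then*

$$\#\{t\in J:|X_t-\theta_t|>\rho\}\le C\log\big(n/\pi(c)\big).$$

**Proof :** Put $V=(\sup|M|+1)^2+\sigma^2$, so that $E_n|Y_n-y_n|^2\le V$. Put also

$$e_n=M_n(X_n)-y_n,\qquad \Delta_n=|\Pi M_n(X_n)-y_n|.$$

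*Step 1: the total capital is bounded.* By (3.2) and (3.3),

$$E_nW_n\le W_{n-1}+(V-\Lambda_n)\sum_iW_{i,n-1}|s_i|^2.$$

Either $\Lambda_n<V$ for all $n$, or $W$ is a non-negative supermartingale from the first time that $\Lambda_n\ge V$. In both cases $\Lambda=\sup\Lambda_n$ is a.s. finite.

*Step 2: a bound on the gain of each index.* The factor in (3.2) is at least $(1+u_i+u_i^2)\exp(-2\Lambda_n|s_i|^2)$. Also $(1+u+u^2)^{-1}\le1-u+u^2$. Hence

$$E_n\big(W_{i,n-1}/W_{i,n}\big)\le e^{-G_{i,n}},\qquad G_{i,n}=\langle s_i,e_n\rangle-(V+2\Lambda_n)|s_i|^2.$$

So $\sum_iW_{i,0}^2\,W_{i,n}^{-1}\exp\big(\sum_{t\le n}G_{i,t}\big)$ is a non-negative supermartingale, and it is a.s. bounded. Since $W_{i,n}\le\Lambda$, there is a finite random $\zeta$ with

$$\sum_{t\le n}G_{i,t}\le2\log(1/W_{i,0})+\zeta\qquad\text{for all }i,n.\tag{4.1}$$

*Step 3: an accurate guess gains at every forecasting error.* Fix an allowed value $\kappa\le1/(4V+8)$. Choose $\beta\in(0,\kappa)$ with

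$$(t-\beta)^2-\beta\sqrt V\ge t^2/2\qquad\text{for all }t\ge\kappa.$$

Choose $Q\in\mathcal Q$ and $\eta>0$ so that $|Q(x-a')-\Pi M(x-a)|\le\beta$ whenever $x\in\mathcal X$, $a,a'\in K$ and $|a-a'|\le\eta$.

Let $i=(c,Q,\kappa)$, suppose $|c_n-\theta_n|\le\eta$, and put $d=f_{i,n}(X_n)-y_n$. If $|d|\le\kappa$, then $s_i=0$. Otherwise $s_i$ is a positive multiple of $d$, with $|s_i|\le\kappa|d|/\Lambda_n$. For $y\in\mathcal X$ and any vector $m$ we have $\langle\Pi m-y,m-y\rangle\ge|\Pi m-y|^2$. Therefore, when $|d|>\kappa$,

$$\langle d,e_n\rangle\ge\Delta_n^2-\beta\sqrt V\ge(|d|-\beta)^2-\beta\sqrt V\ge|d|^2/2.$$

In both cases $G_{i,n}\ge|s_i||d|\big(\tfrac12-(V+2)\kappa\big)\ge|s_i||d|/4$. Since $\Delta_n\ge3\kappa$ implies $|d|\ge2\kappa$, we get

$$G_{i,n}\ge\frac{\kappa^3}{2\Lambda}\,1\{\Delta_n\ge3\kappa\}.\tag{4.2}$$

*Step 4: probes produce forecasting errors.* Let $r>0$ be the distance from $K$ to the boundary of $\mathcal X$, and let $\mu=\min_{|z|=r}|\Pi M(z)|>0$. If $\sup|F_n-\Pi M_n|<\mu$, then $F_n$ has non-zero degree on the ball of radius $r$ about $\theta_n$, and so it has a root. At a probe, therefore, $\sup|F_n-\Pi M_n|\ge\mu$.

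The compact family $\{\Pi M(\cdot-a):a\in K\}$ is covered by finitely many uniform balls of radius $\mu/4$, centred at restrictions of elements of $\mathcal Q$. So, with conditional probability at least some $q>0$, the drawn $Q$ is within $\mu/4$ of $\Pi M_n$. In that case $\Delta_n\ge\mu/2$.

Let $\chi_n$ indicate a probe, and put $D_n=q\chi_n/2-1\{\Delta_n\ge\mu/2\}$. Then $E(e^{D_n}\mid\mathcal F_{n-1})\le1$. Hence, a.s.,

$$\sup_n\sum_{t\le n}D_t<\infty,\qquad \sum_{t\in J}D_t\le3\log n+\zeta'\quad\text{for all }n\text{ and all intervals }J\subset[1,n],\tag{4.3}$$

with a finite random $\zeta'$. The first bound is supermartingale convergence. The second follows from Markov's inequality and the Borel-Cantelli lemma, since only $n$ intervals end at $n$.

*Conclusion.* In case (a), (4.1) and (4.2) show that $\Delta_n\ge3\kappa$ only finitely often, for every small $\kappa$. So $\Delta_n\to0$. By (4.3) there are finitely many probes. Thus $y_n=0$ eventually, and $\Pi M(X_n-\theta_n)\to0$. This gives $X_n-\theta_n\to0$.

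In case (b), take $\kappa$ so small that $3\kappa\le\mu/2$ and $|\Pi M(z)|\ge3\kappa$ for $|z|\ge\rho$. A time with $|X_t-\theta_t|>\rho$ is then a probe or has $\Delta_t\ge3\kappa$. The bounds (4.1) and (4.2) count the times of the second kind, and (4.3) then counts those of the first. ∎

For the converse we allow more freedom. An *extended procedure* may know $M$. At time $n$ it takes a prescribed number $m_n$ of observations, at sequentially chosen points of $\mathcal X$. It then reports any estimate $\hat\theta_n$.

**Theorem 4.2 :** *Assume 2.1-2.3 with $r_n=0$. The following are equivalent.*

*(i) $g$ satisfies (L).*

*(ii) Every motion with $\sum|v_n|<\infty$ is asymptotically almost periodic.*

*(iii) There is a procedure, depending only on $g$, such that $X_n-\theta_n\to0$ a.s. whenever the root of $M$ has non-zero index and $\sum|v_n|<\infty$ a.s.*

*(iv) For some $M$ and Gaussian errors, some extended procedure with bounded $m_n$ has $\hat\theta_n-\theta_n\to0$ in probability for every non-random motion with $\sum|v_n|<\infty$.*

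*(v) The same holds with $m_n=o(\log n)$ and almost sure convergence.*

**Proof :** *(i) implies (ii) and (iii).* Let $z$ be minimal and $\rho>0$. We claim that there is $\varepsilon'\in(0,\rho)$ with the following property. If a motion has $\sum_{n\ge s}|v_n|<\varepsilon'$, and lies within $\varepsilon'$ of $z$ at time $s$ and at infinitely many later times, then

$$|\theta_{s+i}-g^i(z)|\le\rho\qquad\text{for all }i\ge0.\tag{4.4}$$

Indeed, take such a later time $t>s+i$, and replace both ends of $\theta_s,\dots,\theta_t$ by $z$. The result is a loop at $z$. By continuity of $g$ its cost is small when $\varepsilon'$ is small, so (L) gives (4.4).

Now let $\theta$ have summable drift. Its set of limit points is closed and is mapped into itself by $g$, so it contains a minimal point $z$. We use (4.4) three times.

* Applied to $\theta$, it gives $s$ with $|\theta_{s+i}-g^i(z)|\le\rho$ for all $i$.
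* Applied to the orbit of $z$, it gives $|g^{i+\tau}(z)-g^i(z)|\le\rho$ for all $i$, whenever $|g^\tau(z)-z|<\varepsilon'$.
* Applied to the orbit of a minimal $z'$ with $|z'-z|<\varepsilon'$, it gives $|g^i(z')-g^i(z)|\le\rho$ for all $i$.

The first two give $|\theta_{n+\tau}-\theta_n|\le3\rho$ for $n\ge s$, and these $\tau$ occur with bounded gaps. This is (ii).

For (iii), use Procedure A with the guesses $c_n=g^{(n-s)^+}(z')$, where $s\ge1$ and $z'$ runs through a countable dense subset of the minimal points. By the first and third statements, Lemma 4.1(a) applies.

*(iii) implies (iv) and (v).* Take $M(z)=z$.

*Each of (ii), (iv) and (v) implies (i).* Suppose that (L) fails at $z$. Then there are $\rho>0$, loops $x^j_0,\dots,x^j_{T_j}$ at $z$ of cost at most $2^{-j}$, and indices $i_j\le T_j$ with $|x^j_{i_j}-g^{i_j}(z)|>4\rho$.

We build motions $\theta^j$ by induction, starting from the orbit $\theta^0$ of $z$. Suppose that $\theta^{j-1}$ equals $z$ at a time $b_j$ and follows $g$ thereafter. Call $n\ge b_j+T_j+j$ *suitable* if

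$$|\theta^{j-1}_n-z|\le2^{-j}\quad\text{and}\quad|\theta^{j-1}_{n+i_j}-g^{i_j}(z)|\le\rho.$$

Suitable times occur with bounded gaps. Choose one, $n$, and put $t_j=n+i_j$ and $b_{j+1}=n+T_j$. Let $\theta^j$ agree with $\theta^{j-1}$ before time $n$, run through the $j$th loop from time $n$, and then follow $g$.

The limit motion $\theta$ has $\sum|v_n|\le2$. It agrees with $\theta^j$ up to time $b_{j+1}$, and

$$|\theta_{t_j}-\theta^{j-1}_{t_j}|>3\rho.\tag{4.5}$$

Suppose (ii) holds. Then $\theta$ and the orbit of $z$ have common $\rho$-almost periods $\tau$, in the sense of 2.5, with gaps at most some $L$. Take one with $T_j<\tau\le T_j+L$. The time $t_j-\tau$ precedes the $j$th loop, and $t_j-\tau-b_j\ge j-L$. So for large $j$, both $\theta_{t_j}$ and $\theta^{j-1}_{t_j}$ are within $\rho$ of $\theta_{t_j-\tau}=\theta^{j-1}_{t_j-\tau}$. This contradicts (4.5).

Suppose (iv) or (v) holds. Let $P$ and $P'$ be the laws of the data under $\theta^{j-1}$ and $\theta^j$, and write $T=T_j$. We show that the suitable time $n$ can be chosen so that

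$$P'\big(|\hat\theta_{t_j}-\theta^{j-1}_{t_j}|\le\rho\big)\ge1/2.\tag{4.6}$$

By (4.5), the estimates then fail to converge in probability under $\theta$, which is a contradiction.

The two motions agree before time $n$, and $M$ is bounded. Each later Gaussian observation therefore multiplies the second moment of the likelihood ratio by at most a constant. By the Cauchy-Schwarz inequality, every event $A$ determined by time $n+T$ satisfies

$$P'(A)\le\exp\Big(C\sum_{t=n}^{n+T}m_t\Big)P(A)^{1/2}.\tag{4.7}$$

Under (iv), the $P$-probability of an error larger than $\rho$ at time $n+i_j$ tends to $0$ as $n\to\infty$. So (4.7) gives (4.6) for large suitable $n$.

Under (v), let $F$ be the first time $t\ge s$ with $|\hat\theta_t-\theta^{j-1}_t|>\rho$. Choose $s$ so that $P(F<\infty)\le1/4$. We have $\sum_nP(n\le F\le n+T)\le T+1$. So for large $N$ some suitable $n\in[N,2N]$ has $P(n\le F\le n+T)=O(1/N)$. By (4.7),

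$$P'(n\le F\le n+T)\le N^{-1/2+o(1)}\le1/4$$

when $N$ is large. Also $P'(F<n)=P(F<n)\le1/4$. This gives (4.6). ∎

The drift constructed above consists of isolated kicks at very sparse times. If instead the drift has a logarithmic rate, almost sure tracking extends well beyond almost periodic motion.

**Theorem 4.3 :** *Assume 2.1-2.3 with $r_n=0$. Suppose that $g^n$ has Lipschitz constant at most $C_0n^A$ for all $n\ge1$, where $A\ge0$. Suppose also that for each $\rho>0$ there is $\gamma>0$ such that, for all $N\ge1$ and $x,y\in K$,*

$$|g^N(x)-g^N(y)|\ge\rho\quad\Longrightarrow\quad\frac1N\sum_{i=0}^{N-1}|g^i(x)-g^i(y)|\ge\gamma.\tag{4.8}$$

*Then one procedure gives $X_n-\theta_n\to0$ a.s. whenever the root of $M$ has non-zero index and $v_n(\log n)^{A+1}\to0$ a.s.*

**Proof :** Use Procedure A with two kinds of guesses.

For each interval $J$ of times and each integer $l\ge1$, take orbit segments on $J$ that approximate every orbit segment within $1/l$. By the Lipschitz bound, $O((l|J|^A)^k)$ of them suffice. Divide among them equally a weight proportional to $l^{-2}(\max J)^{-3}$. Then $\log(1/\pi(c))\le C_l\log n$ when $J\subset[1,n]$ and $n\ge2$.

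For each integer $H\ge1$, take also the guess $c^H_n=g^N(\hat x)$. Here $N=\lceil H\log n\rceil$, and $\hat x\in K$ minimizes $\sum_{i<N}|g^i(x)-X_{n-N+i}|$. The finitely many values left undefined are arbitrary.

Fix $H$. The Lipschitz bound gives

$$\max_{i\le N}|\theta_{n-N+i}-g^i(\theta_{n-N})|=O\Big(N^{A+1}\max_{n-N\le t<n}|v_t|\Big)\to0.$$

Let $\rho'>0$. By Lemma 4.1(b), for large $n$ the mean of $|X_t-\theta_t|$ over $n-N\le t<n$ is at most $\rho'+C'/H$, where $C'$ does not depend on $H$. The orbits of $\hat x$ and $\theta_{n-N}$ therefore have mean distance at most $2\rho'+2C'/H+o(1)$ over these $N$ steps.

Given $\rho$, choose $\rho'$ and then $H$ so that $2\rho'+2C'/H<\gamma$. By (4.8), $\limsup|c^H_n-\theta_n|\le\rho$. Lemma 4.1(a) completes the proof. ∎

### Tracking in mean square

We now drop all regularity of $g$ beyond continuity, and let the drift vanish at any known rate. The first lemma recovers the motion on average. The second converts such averages into an estimate of the present position.

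**Lemma 4.4 :** *Suppose $h(g)=0$, and fix $\delta$ and $j$. There are finite sets $\mathcal G_N$ and positive numbers $\tau_N,\varepsilon_N$, with $\varepsilon_N\to0$, such that the estimate (3.4) satisfies*

$$E\,d_J(Z^J,\theta)\le\varepsilon_N.$$

*This holds in every model of $\mathcal A(\delta,j)$, for every block $J$ of $N$ times on which $p_t\ge1/j$ and $|v_t|\le\tau_N$ a.s.*

**Proof :** It suffices to obtain the bound $3\eta$ for all large $N$, where $\eta>0$ is given. Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $\mathcal X$, and let $B$ bound the functions in $\mathcal M_j$.

The map $(M,a)\mapsto M(\cdot-a)$ is continuous on the compact set $\mathcal M_j\times K$. Its value determines $a$, which is its only root. So there is $\gamma>0$ such that, on this set,

$$|a-a'|\le\eta+\frac2\gamma\,\|M(\cdot-a)-M'(\cdot-a')\|^2.\tag{4.9}$$

Put $\beta^2=\gamma\eta/8$. For $(M',c)\in\mathcal M_j\times K^N$ write $f_t=M'(\cdot-c_t)$. Since $\mathcal M_j$ is compact and $h(g)=0$, we can choose $\mathcal G_N$ with $\log|\mathcal G_N|=o(N)$ and with the following property. For every $M\in\mathcal M_j$ and every orbit segment $(a_t)$, some element has $\sup|f_t-M(\cdot-a_t)|\le\beta$ for all $t$. Choose $\tau_N$ so that the same holds, with $2\beta$, for every $\tau_N$-chain of $N$ terms.

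Minimizing (3.4) is the same as minimizing

$$\Gamma(f)=\frac1N\sum_{t\in J}\frac{\chi_t}{p_t}\Big(|f_t(X_t)|^2-2\langle f_t(X_t),Y_t\rangle\Big).$$

Put

$$R=\max_{\mathcal G_N}\Big|\Gamma(f)-\frac1N\sum_{t\in J}\big(\|f_t-M_t\|^2-\|M_t\|^2\big)\Big|.$$

The minimizer $\hat f$ satisfies $N^{-1}\sum\|\hat f_t-M_t\|^2\le4\beta^2+2R$. By (4.9),

$$d_J(Z^J,\theta)\le2\eta+4R/\gamma.$$

It remains to show that $ER\to0$ uniformly. For $H>0$ let

$$\xi'_t=\xi_t1\{|\xi_t|\le H\}-E_t\big(\xi_t1\{|\xi_t|\le H\}\big).$$

Then $|\xi_t'|\le2H$ and $E|\xi_t-\xi'_t|\le2j^2/H$. If $Y_t$ is replaced by $M_t(X_t)+\xi_t'$, the expression inside the maximum becomes an average of martingale differences bounded by $2j(3B^2+4BH)$. The Azuma-Hoeffding bound and (2.2) give

$$ER\le2j(3B^2+4BH)\sqrt{\frac{2\log(2|\mathcal G_N|)}N}+2jB\Big(\frac{2j^2}H+j\delta_N\Big).$$

Let $N\to\infty$ and then $H\to\infty$. ∎

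**Lemma 4.5 :** *Suppose (S) holds. Let $\rho>0$, and let $\varepsilon_N>0$ tend to $0$. There are finitely many intervals $I$ of negative integers, and weights $w_I\ge0$, such that $\sum_Iw_I\varepsilon_{|I|}\le\rho$ and*

$$|a_0-b_0|\le\rho+\sum_Iw_I\,d_I(a,b)\qquad\text{for all }a,b\in\mathcal P.\tag{4.10}$$

**Proof :** The set $D=\{(a,b)\in\mathcal P^2:|a_0-b_0|\ge\rho\}$ is compact, and we may assume that it is non-empty. By (S), no probability $\lambda$ on $D$ satisfies

$$\int d_I\,d\lambda\le2\varepsilon_{|I|}/\rho\qquad\text{for all }I.$$

Each of these constraints defines a closed subset of the weakly compact set of probabilities on $D$. So finitely many of them are already incompatible.

By the minimax theorem there is a probability vector $(q_I)$ on those intervals with $\sum_Iq_Id_I/\varepsilon_{|I|}\ge2/\rho$ everywhere on $D$. Put $w_I=\rho q_I/\varepsilon_{|I|}$. Then $\sum w_Id_I\ge2\ge|a_0-b_0|$ on $D$. Off $D$, (4.10) is trivial. ∎

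A point is *chain recurrent* if for every $\tau>0$ a $\tau$-chain of positive length leads from it back to itself. All points are chain recurrent if, for example, $g$ preserves a probability of full support.

**Theorem 4.6 :** *Assume 2.1-2.4. Condition (S) holds if and only if, for every $\delta_n\downarrow0$, there is a procedure such that*

$$\lim_{n\to\infty}\ \sup_{\mathcal A(\delta,j)}E|X_n-\theta_n|^2=0\qquad\text{for every }j.\tag{4.11}$$

*If (S) fails and all points of $K$ are chain recurrent, then for some $\delta$ there is a single model in $\mathcal A(\delta,1)$ in which no procedure has $X_n-\theta_n\to0$ in probability.*

**Proof :** *Sufficiency.* We first show that $h(g)=0$. Blanchard, Host and Ruette [2] proved that a homeomorphism of a compact metric space with positive topological entropy has two distinct points whose forward orbits are asymptotic. The backward shift on the space of two-sided orbits of $g$ is a homeomorphism with entropy $h(g)$. So if $h(g)>0$, there are distinct two-sided orbits $a,b$ with $|a_i-b_i|\to0$ as $i\to-\infty$. After a translation of time, $a_0\ne b_0$. This contradicts (S).

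We now specify level $j$ of Procedure B. Take $\mathcal G_N,\tau_N,\varepsilon_N$ from Lemma 4.4. Take the weights from Lemma 4.5 with $\rho=1/j$. Let all the intervals lie in $[-L,-1]$, and put $\eta=\rho/(1+\sum w_I)$.

By compactness there are $\tau>0$, $L'\ge L$ and a finite set $\mathcal P_j\subset\mathcal P$ with the following property. Every $\tau$-chain $x_{-L'},\dots,x_0$ is within $\eta$ of some $a\in\mathcal P_j$ at all indices in $[-L,0]$. Choose $n_j>\max(n_{j-1},L')$ so that $j\delta_{n_j-L'}$ is at most $\tau$ and at most each $\tau_{|I|}$.

Let $n_j\le n<n_{j+1}$, and consider any model of $\mathcal A(\delta,j)$. Some $a\in\mathcal P_j$ has $|a_i-\theta_{n+i}|\le\eta$ for $-L\le i\le0$. By (4.10) and the minimality of $\hat a$,

$$|\hat a_0-\theta_n|\le\eta+\rho+\sum_Iw_Id_I(\hat a,a)\le\eta+\rho+2S_n(a)\le3\rho+2\sum_Iw_I\,d_{n+I}(Z^{n+I},\theta).$$

All earlier probe probabilities are at least $1/j$. So Lemma 4.4 gives

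$$E|\hat a_0-\theta_n|\le3\rho+2\sum_Iw_I\varepsilon_{|I|}\le5/j.$$

A probe adds at most $2/j$ to the expected error, and $|X_n-\theta_n|\le2$. Hence $E|X_n-\theta_n|^2\le14/j$. The classes $\mathcal A(\delta,j)$ increase with $j$, so (4.11) follows.

*Necessity.* Suppose (S) fails for a pair $(a,b)$. After conditioning on an event of positive probability, we may assume that $|a_0-b_0|\ge\rho>0$ a.s. Put

$$\varphi_N=N^{-1}+\sup_{|I|\ge N}E\,d_I(a,b),$$

so that $\varphi_N\downarrow0$. Take $M(z)=z$, and errors with $\sigma\le1$ that are independent of everything else.

Given $n$, let a fair coin choose $c=a$ or $c=b$. Let $\theta$ be the orbit with $\theta_t=c_{t-n}$ for $t\le n$. Put $r_t=c_{t-n}-a_{t-n}$ for $t<n$, and $r_t=0$ afterwards. This model lies in $\mathcal A(\varphi,1)$. Before time $n$ we have $Y_t=X_t-a_{t-n}+\xi_t$, whatever the coin shows. So $P(|X_n-\theta_n|\ge\rho/2)\ge1/2$, and (4.11) fails.

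*The last assertion.* We join infinitely many such episodes into one motion.

For each $\tau>0$ there is $p$ such that, for every $x\in K$, a $\tau$-chain of exactly $p$ steps leads from $g(x)$ to $x$. To see this, take a fine chain $x,x_1,x_2,\dots,x$ with at least three steps, and replace its first two terms by the single term $g(x)$. The same interior points serve for all points near $x$. Take a finite subcover, and repeat the original closed chains to make their lengths equal. The resulting chain depends measurably on $x$. Thus a motion can travel backwards along any past, with small drift and in a non-random time.

Choose $L_1<L_2<\cdots$ so that the events $A_l=\{|a_{-L_l}-b_{-L_l}|\le1/l\}$ have probability at least $1/2$. Toss independent fair coins. Put $c^l=b$ if $A_l$ occurs and the $l$th coin shows heads, and $c^l=a$ otherwise.

In episode $l$ the root runs through $c^l_{-L_l},\dots,c^l_0$. It then travels by $1/l$-chains backwards along $c^l$ to index $-L_l$, and onwards along $a$ to index $-L_{l+1}$, where the next episode starts. At the junctions, points at distance at most $1/l$ are identified. So the drift is bounded by a non-random null sequence.

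Put $r=c^l_i-a_i$ at index $i<0$ of episode $l$, and $r=0$ at all other times. For any $N_0$, an interval of $N$ times meets at most $N_0+2$ episodes in non-empty pieces of fewer than $N_0$ such indices. The mean of $E|r_t|$ over the interval is therefore at most

$$\varphi_{N_0}+2N_0(N_0+2)/N.$$

Hence (2.2) holds with $j=1$ for a suitable $\delta_n\downarrow0$.

The data before the last time of episode $l$ do not depend on the $l$th coin. At that time, every procedure errs by at least $\rho/2$ with probability at least $1/4$. ∎

## 5. EXAMPLES AND REMARKS

Manifolds below are smoothly embedded in the interior of $\mathcal X$.

**5.1 : The earlier hypothesis.** Suppose (1.2) holds with $g_n=g$ and $M$ Lipschitz. Then $|M(a_i-b_i)|\ge|M(a_0-b_0)|$ along any two pasts, so (S) holds. Along a loop at $z$, $|M(x_i-g^i(z))|$ is at most a constant times the cost, so (L) holds.

The same estimate covers time-dependent maps $g_n:K\to K$ that satisfy (1.2). As guesses, take the unperturbed orbits started at any time from a countable dense subset of $K$. Lemma 4.1(a) then gives the conclusion of [17], for motions in $K$, without its descent and Hessian conditions.

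**5.2 : Distal maps.** Theorem 4.6 applies to the twist $z\mapsto ze^{i|z|}$ of an annulus. It also applies to the torus map $(x,y)\mapsto(x+\alpha,\,y+f(x))$ for every continuous $f$, however rough.

The twist fails (L). A small change of radius, undone much later, shifts the phase by a fixed amount. In the other direction, a circle homeomorphism with just one repelling and one attracting fixed point satisfies (L) but not (S). So neither condition implies the other.

**5.3 : Polynomial divergence.** Consider the twist, a unipotent affine map of a torus, or the time-one horocycle map of a compact hyperbolic surface. In each case the Lipschitz constant of $g^n$ grows polynomially. While two orbits stay within a fixed small distance, their displacement in suitable coordinates is a polynomial in time of bounded degree.

On a block of consecutive integers, the mean modulus of such a polynomial is at least a constant times its maximum. Apply this to each maximal block of $\{0,\dots,N-1\}$ on which the two orbits are close. If they are $\rho$ apart at time $N$, then their distance at the end of each block is bounded below, because $g$ is Lipschitz. This proves (4.8), and hence (S).

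Theorems 4.3 and 4.6 therefore apply to all three maps. The horocycle map is mixing, so mixing alone does not prevent tracking.

**5.4 : Observations without a remainder.** When $r_n=0$, condition (S) remains sufficient for (4.11). We do not claim that it is then necessary in general, but two weaker conditions are. Let $M(z)=z$, let the errors be Gaussian, and suppose that $E|X_n-\theta_n|^2\to0$ uniformly over exact orbits.

First, no two pasts with $a_0\ne b_0$ have $\sum|a_i-b_i|^2<\infty$. Otherwise the orbits that reach $a_0$ and $b_0$ at time $n$ would give laws whose relative entropy is bounded in $n$.

Second, $h(g)=0$. Let $\theta_1$ have an invariant law. Comparison with pure noise bounds the mutual information between $\theta_1$ and the data up to time $n$ by a constant times $\sum_{t\le n}E|X_t-\theta_t|^2=o(n)$. For a finite Borel partition, approximate the cells from inside by compact sets. The cell of $\theta_t$ can then be read from $X_t$ with error probability tending to $0$. By Fano's inequality, the first $n$ cells have entropy $o(n)$. The variational principle gives $h(g)=0$.

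Consequently (S) is the exact condition, even without remainders, in two classical families. An invertible affine map of a torus is distal or has positive entropy. A circle homeomorphism without periodic points is conjugate to a rotation or has a wandering arc, whose preimages have summable lengths.

**5.5 : Scope.** Procedures A and B show what is attainable. They are not designed for efficient computation, and we give no rates of convergence. The characterizations do not cover unbounded motions or time-dependent laws.
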